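# Optimal Complexity of $(L_0,L_1)$-Smooth Quasar-Convex Minimization with Inexact Gradients: Star-Convex Problems Are Harder than Convex Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the number of gradient evaluations needed to minimize an $(L_0,L_1)$-smooth $\rho$-quasar-convex function from a point at distance at most $R$ from a solution. For sufficiently small accuracy $\varepsilon$, it equals $\rho^{-1}\sqrt{L_0R^2/\varepsilon}+\rho^{-2/3}(L_1R)^{4/3}$ up to absolute constants. The sharp dependence on the initial residual is found as well. For convex functions the second term is known to be $L_1R$, so under generalized smoothness star-convex problems are polynomially harder than convex ones. The lower bound applies to all randomized methods with an exact oracle. The upper bound is attained by a deterministic method that does not know $L_0$, $L_1$, $\rho$, or the optimal value and uses logarithmically many function values per gradient. The method tolerates an additive gradient error of order $\rho\varepsilon/R$. No method with dimension-independent complexity tolerates an error of larger order.

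*Keywords*: accelerated gradient method, $\Delta$-inexact gradient, $(L_0,L_1)$-smooth function, $\rho$-quasar-convex function, star-convex function, lower complexity bound

## 1. INTRODUCTION

Objective functions in machine learning often violate both classical assumptions of first-order optimization, Lipschitz continuity of the gradient and convexity. A common replacement for the first is $(L_0,L_1)$-smoothness [1, 2], which lets the curvature grow with the gradient norm. A common replacement for the second is $\rho$-quasar-convexity [3, 4], which keeps a weakened convexity inequality only in the direction of a minimizer. The case $\rho=1$ is star-convexity.

Ablaev, Stonyakin, Fedotov, Alkousa, Savchuk, and Gasnikov [5] combined these assumptions and allowed an additive error in the gradient. They analyzed nonaccelerated methods in two settings: under the Polyak–Łojasiewicz (PL) condition, and for $L_0=0$, $\rho>1/2$. They proposed acceleration with inexact gradients and adaptation to $L_0,L_1$ as open directions. We first recall what is known for each assumption separately.

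For convex $(L_0,L_1)$-smooth functions, accelerated methods were developed in [6–8]. Rudomanov, Fomin, Gasnikov, and Stonyakin [9] proved that the optimal complexity is of order
$$\sqrt{L_0R^2/\varepsilon}+L_1R, \tag{1}$$
up to a logarithmic factor in the upper bound, which Lobanov [10] removed. If the initial residual is at most $F$, both papers also give upper bounds with the second term $(L_1R\ln(2F/\varepsilon))^{2/3}$, again with an extra logarithm in [9].

For quasar-convex functions with an $L_0$-Lipschitz gradient, acceleration was obtained in [4, 11–13], and additive gradient errors were studied in [14]. Hinder, Sidford, and Sohoni [4] showed that the deterministic complexity is $\rho^{-1}\sqrt{L_0R^2/\varepsilon}$ up to a logarithm. Under classical smoothness, star-convex and convex problems are thus essentially equally hard.

We show that this equivalence fails when the two assumptions are combined. The optimal number of gradient evaluations is
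$$\Theta\left(\frac1\rho\sqrt{\frac{L_0R^2}{\varepsilon}}+\left(\frac{L_1R}{\rho}\min\Big\{\ln\frac F\varepsilon,\ L_1R\Big\}\right)^{2/3}\right) \tag{2}$$
in the parameter range of Theorem 3. For $\rho=1$ and $F=\infty$, the second term is $(L_1R)^{4/3}$, in contrast to (1). The optimal method needs neither the PL condition nor a restriction on $\rho$. It works with inexact gradients and adapts to $L_0,L_1$, so it answers both questions of [5].

The method combines the segment search of [4, 7, 12] with normalized steps as in [7] and [15, Section 3.2]. The lower bound uses the chain functions and random embeddings of [16, 17]. Its new ingredient is a chain with two length scales (Lemma 3). The gradient of this chain is bounded away from zero outside a sublevel set, yet is everywhere small enough for the chain to be exponentiated without leaving the $(L_0,L_1)$-smooth class.

## 2. PROBLEM STATEMENT AND AUXILIARY FACTS

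We minimize a differentiable function $f:\mathbb R^n\to\mathbb R$ with a minimizer $x_*$ and $f^*=f(x_*)$. Norms are Euclidean for vectors and spectral for matrices, and $t_+=\max\{t,0\}$. Throughout, $L_0>0$, $L_1\geqslant0$, and $1/0=\infty$.

**Definition 1** [2]. The function $f$ is *$(L_0,L_1)$-smooth* if
$$\|\nabla f(y)-\nabla f(x)\|\leqslant \ell(x)\|y-x\|\quad\text{whenever }\|y-x\|\leqslant 1/L_1,$$
where $\ell(x)=L_0+L_1\|\nabla f(x)\|$.

**Definition 2** [3, 4]. For $\rho\in(0,1]$, the function $f$ is *$\rho$-quasar-convex* with respect to $x_*$ if
$$\langle\nabla f(x),x-x_*\rangle\geqslant\rho\,(f(x)-f^*)\qquad\forall x\in\mathbb R^n. \tag{3}$$

The problem class consists of the functions that satisfy both definitions, with $\|x_0-x_*\|\leqslant R$ and $f(x_0)-f^*\leqslant F$. Here $x_0$ is the starting point, and $F=\infty$ is allowed. We write
$$\kappa=L_0R^2/\varepsilon .$$

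As in the adaptive algorithm of [5], a method may request a value $f(x)$ or a *$\Delta$-inexact gradient*. The latter is an arbitrary vector $\widetilde\nabla f(x)$ with $\|\widetilde\nabla f(x)-\nabla f(x)\|\leqslant\Delta$. The queries and the output $\hat x$ are measurable functions of the earlier answers and of internal randomness.

**Definition 3.** The *complexity* $\mathcal N(\varepsilon,\Delta)$ is the least $N$ for which there is a finite $M$ with the following property. In every dimension, some method with at most $N$ gradient calls and $M$ value calls achieves $f(\hat x)-f^*\leqslant\varepsilon$ with probability at least $1/2$, for every function in the class and all admissible gradient errors. If no such $N$ exists, $\mathcal N(\varepsilon,\Delta)=\infty$.

A lower bound on $\mathcal N$ is, in particular, a lower bound on the total number of oracle calls.

**Lemma 1.** *An $(L_0,L_1)$-smooth function satisfies*
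$$f(y)\leqslant f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\ell(x)\|y-x\|^2\quad\text{if }\|y-x\|\leqslant1/L_1, \tag{4}$$
$$\ell(x)\leqslant2L_0+2L_1^2(f(x)-f^*), \tag{5}$$
$$f(x)-f^*\leqslant\tfrac12L_0\|x-x_*\|^2e^{L_1\|x-x_*\|}. \tag{6}$$
*A $C^2$ function with $\|\nabla^2f(x)\|\leqslant\ell(x)/2$ for all $x$ is $(L_0,L_1)$-smooth.*

**Proof.** These facts are standard (cf. [2, 7]). Inequality (4) follows by integration along the segment.

Taking $y=x-\nabla f(x)/\ell(x)$ in (4) gives $\|\nabla f(x)\|^2\leqslant2\ell(x)(f(x)-f^*)$. Hence $L_1\|\nabla f(x)\|\leqslant\ell(x)/2+L_1^2(f(x)-f^*)$, which implies (5).

Let $G(t)$ be the gradient norm at distance $t$ along a ray from $x_*$. Then $G(0)=0$ and $G(t+h)\leqslant(1+L_1h)G(t)+L_0h$ for $0\leqslant h\leqslant1/L_1$. Iterating gives $G(t)\leqslant L_0te^{L_1t}$, and integration gives (6).

For the last claim, let $\|y-x\|\leqslant1/L_1$ and $D=\max_{w\in[x,y]}\|\nabla f(w)-\nabla f(x)\|$. Then $D\leqslant\frac12(\ell(x)+L_1D)\|y-x\|\leqslant\frac12\ell(x)\|y-x\|+\frac12D$. ∎

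*Remark 1.* The proof of (6) also works for $L_0=0$. Thus a $(0,L_1)$-smooth function that attains its minimum is constant. This is why we keep $L_0>0$, unlike [5, Section 4].

Section 3 presents the method, and Section 4 proves the lower bounds. Section 5 derives (2) and finds the admissible level of the gradient error.

## 3. ADAPTIVE ACCELERATED METHOD FOR $(L_0,L_1)$-SMOOTH $\rho$-QUASAR-CONVEX FUNCTIONS

**Algorithm 1** (normalized steps with a segment search).

1. Input: $x_0$, $R$, $N$. Set $z_0=x_0$, $\beta=R/\sqrt N$, and $J=\lceil3\log_2N\rceil$.
2. For $k=0,\dots,N-1$, perform lines 3–6.
3. Let $\varphi(\tau)=f(x_k+\tau(z_k-x_k))$ and start from $\tau=0$. For $j=0,\dots,J$, replace $\tau$ by a minimizer of $\varphi$ on $\{\tau-2^{-j},\tau,\tau+2^{-j}\}\cap[0,1]$. Set $y_k=x_k+\tau(z_k-x_k)$.
4. Compute $g_k=\widetilde\nabla f(y_k)$ and $\nu_k=g_k/\|g_k\|$, with $\nu_k=0$ if $g_k=0$.
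5. Set $z_{k+1}=z_k-\beta\nu_k$.
6. Let $x_{k+1}$ minimize $f$ among the points $y_k$ and $y_k-2^{-j}\beta\nu_k$, $j=0,\dots,J$.
7. Output: $x_N$.

The algorithm makes $N$ gradient calls and $O(N\log(2N))$ value calls.

**Lemma 2.** *Let $\delta=2^{-J}$. Then $f(y_k)\leqslant f(x_k)$, and either $y_k=z_k$ or $f(y_k+\delta(z_k-x_k))\geqslant f(y_k)$.*

**Proof.** The value $\varphi(\tau)$ never increases in line 3. We claim that after step $j$, the number $\tau$ is a multiple of $2^{-j}$ and is no worse than its neighbors $\tau\pm2^{-j}$ in $[0,1]$.

This is clear for $j=0$ and whenever $\tau$ does not move. If $\tau$ moves at a step $j\geqslant1$, its new neighbors are the previous point and one of that point's neighbors from step $j-1$. By induction, neither is better than the new point. The case $j=J$ proves the lemma. ∎

**Theorem 1.** *Let $f$ be $(L_0,L_1)$-smooth and $\rho$-quasar-convex, with $\|x_0-x_*\|\leqslant R$ and $f(x_0)-f^*\leqslant\varepsilon e^K$ for some $K\geqslant1$. If*
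$$\Delta\leqslant\frac{\rho\varepsilon}{8R},\qquad N\geqslant120\max\left\{\frac{\sqrt\kappa}\rho,\ \Big(\frac{L_1RK}\rho\Big)^{2/3},\ \frac K\rho\right\}, \tag{7}$$
*then Algorithm 1 gives $f(x_N)-f^*\leqslant\varepsilon$.*

**Proof.** Let $f^*=0$ and suppose that $f(x_N)>\varepsilon$. Since $f(x_{k+1})\leqslant f(y_k)\leqslant f(x_k)$, all these values exceed $\varepsilon$. Put
$$f_k=f(y_k),\qquad G_k=\|\nabla f(y_k)\|,\qquad s_k=G_k/f_k.$$
From (7) and $\delta\leqslant N^{-3}$ we have
$$\delta\big(\kappa+(L_1R)^2\big)\leqslant\rho^2/100,\qquad \delta L_1R\leqslant1/10. \tag{8}$$

*Step 1: distances.* We prove by induction that
$$\|x_k-x_*\|^2,\ \|z_k-x_*\|^2\leqslant R^2+k\beta^2\leqslant2R^2. \tag{9}$$
This holds for $k=0$. If it holds for $k$, the same bound holds for $y_k$, and $\|z_k-x_k\|^2\leqslant8R^2$. By (3),
$$G_k\geqslant\frac{\rho\varepsilon}{\sqrt2R}\geqslant5\Delta,\qquad\text{so}\qquad\|g_k\|\leqslant\tfrac65G_k,\quad\langle\nabla f(y_k),\nu_k\rangle\geqslant\|g_k\|-\Delta\geqslant\tfrac35G_k. \tag{10}$$
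Recall that $z_k-y_k=(1-\tau)(z_k-x_k)$. Lemma 2, together with (4), (5), and (8), gives
$$\langle\nabla f(y_k),z_k-y_k\rangle\geqslant-4\delta R^2\ell(y_k)\geqslant-8\delta\big(\kappa+(L_1R)^2\big)f_k\geqslant-\rho f_k/4 .$$
Using (3) and $\sqrt2R\Delta\leqslant\rho f_k/4$, we obtain
$$\langle g_k,z_k-x_*\rangle\geqslant\rho f_k/2,\qquad\langle g_k,y_k-x_*\rangle\geqslant0.$$
Consequently,
$$\|z_{k+1}-x_*\|^2\leqslant\|z_k-x_*\|^2+\beta^2-\frac{2\beta\rho}{3s_k},\qquad\|x_{k+1}-x_*\|^2\leqslant\|y_k-x_*\|^2+\beta^2 .$$
This proves (9). Summing the first inequality yields $\sum_{k<N}1/s_k\leqslant3R\sqrt N/\rho$. Hence at least $N/2$ indices satisfy
$$s_k\geqslant\frac{\rho\sqrt N}{6R}. \tag{11}$$

*Step 2: descent.* Let $t_k=G_k/(2\ell(y_k))$. By (4) and (10),
$$f(y_k-t\nu_k)\leqslant f_k-tG_k/3\qquad\text{for }0\leqslant t\leqslant t_k.$$
By (8) and (10), $\delta\beta/t_k\leqslant\delta(2\sqrt2\kappa/\rho+2L_1R)<1$. Line 6 therefore tests a step between $\frac12\min\{\beta,t_k\}$ and $\min\{\beta,t_k\}$. Thus
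$$f_k-f(x_{k+1})\geqslant\min\left\{\frac{\beta G_k}6,\ \frac{G_k}{24L_1},\ \frac{G_k^2}{24L_0}\right\}.$$

*Step 3: counting.* For each index satisfying (11), at least one of the following holds:
$$\ln\frac{f_k}{f(x_{k+1})}\geqslant\min\left\{\frac\rho{36},\frac{\rho\sqrt N}{144L_1R}\right\},\qquad\frac1{f(x_{k+1})}-\frac1{f_k}\geqslant\frac{\rho^2N}{864L_0R^2}.$$
Both left-hand sides are nonnegative for all $k$. Their sums over $k$ are at most $K$ and $1/\varepsilon$, respectively. By (7),
$$\frac N2\leqslant\frac{36K}\rho+\frac{144L_1RK}{\rho\sqrt N}+\frac{864\kappa}{\rho^2N}\leqslant(0.3+0.11+0.06)N,$$
a contradiction. ∎

## 4. LOWER BOUNDS FOR $(L_0,L_1)$-SMOOTH $\rho$-QUASAR-CONVEX FUNCTIONS

In this section, $x_0=0$ and $\Delta=0$. Fix a $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'>0$ on $(0,1)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. The vector of ones is denoted by $\mathbf1$.

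### 4.1. A Chain with Two Length Scales

The hard objective will essentially be $\exp(H/T)$, where $H$ is a chain of length $m$. To make it $(L_0,L_1)$-smooth, we need $c\leqslant\|\nabla H\|\leqslant CT$ outside a sublevel set. A chain of the type used in [17] has gradients of order $\sqrt m$, which is too large to give the exponent $4/3$.

We therefore weaken the unit-scale links when many of them are in transition. At such points the gradient is kept away from zero by many small forces acting on a longer scale $a$.

**Lemma 3.** *Let $8\leqslant a\leqslant\sqrt m$ and $A=a+\sqrt m/a$. There is a $C^\infty$ function $H:\mathbb R^m\to[0,\infty)$ with the following properties.*

1. *If $|w_i|\leqslant1$ for all $i\geqslant j$, then $\partial_iH(w)=0$ for all $i>j$.*
2. *$\partial_iH(w)\leqslant0$, with equality if $w_i\geqslant2a$. If all $w_i\geqslant2a$, then $H(w)=0$.*
3. *$H(0)\leqslant3m$, and $H(w)\geqslant\#\{i:w_i\leqslant1\}$.*
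4. *$\|\nabla H\|\leqslant CA$ and $\|\nabla^2H\|\leqslant C$.*
5. *If $H(w)\geqslant m/4$, then $\|\nabla H(w)\|\geqslant c$.*
6. *If $b\geqslant4a$, then $\langle\nabla H(w),w-b\mathbf1\rangle\geqslant(H(w)-3m)_++\frac b2\|\nabla H(w)\|$.*

**Proof.** With the convention $w_0=+\infty$, put
$$p_i=\sigma(w_{i-1}-2)\,\sigma\Big(\frac{w_i+4}8\Big),\qquad q_i=\sigma\Big(\frac{w_{i-1}-4}a\Big)\sigma\Big(\frac{w_i-4}a\Big).$$
Let $P=\sum_{i=1}^mp_i$, $Q=\sum_{i=1}^mq_i$, and $D=P-Q$. If $q_i>0$, then $p_i=1$. Hence $0\leqslant q_i\leqslant p_i\leqslant1$ and $D\geqslant0$. Next, let
$$\psi(t)=\int_{-\infty}^t\sigma(s-1)\sigma(a+5-s)\,ds,\qquad S=\sum_{i=1}^m\psi(w_i),\qquad\Gamma(t)=\int_0^t\big(1-\sigma(s/a^2-1)\big)\,ds.$$
The derivative $\psi'$ equals $1$ on $[2,a+4]$ and vanishes outside $(1,a+5)$. In particular, $\psi_\infty=\psi(a+5)\in[a+2,a+4]$. The derivative $\Gamma'$ equals $1$ on $[0,a^2]$ and vanishes on $[2a^2,\infty)$.

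One more term handles negative coordinates. Let $\Pi$ be the projection onto $\{w:w_i\geqslant-2\ \forall i\}$, and let $B_0$ be the Moreau envelope of the distance to this set. It is convex and nonnegative, and its gradient
$$\nabla B_0(w)=\frac{w-\Pi w}{\max\{1,\|w-\Pi w\|\}}$$
is $1$-Lipschitz. Let $B$ be the convolution of $B_0$ with a smooth probability density supported in the ball of radius $1/2$. Then $B$ is smooth, convex, and nonnegative, and:

- $\|\nabla B\|\leqslant1$, $\|\nabla^2B\|\leqslant1$, and $\partial_iB\leqslant0$;
- $\partial_iB(w)=0$ if $w_i\geqslant-1$, and $B(w)=0$ if all $w_i\geqslant-1$;
- $\|\nabla B(w)\|\geqslant1/2$ if some $w_i\leqslant-3$.

Define
$$H=(m-Q)-\Gamma(D)+\frac{m-P}a+\frac{m\psi_\infty-S}a+B. \tag{12}$$
Then
$$-\nabla H=\Big(\Gamma'(D)+\frac1a\Big)\nabla P+\big(1-\Gamma'(D)\big)\nabla Q+\frac1a\nabla S+(-\nabla B), \tag{13}$$
and all four summands have nonnegative coordinates. Properties 1 and 2 follow directly from (12), (13), and the definitions.

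*Property 3.* The sum of the first three terms of (12) is nonincreasing in each coordinate and vanishes when all $w_i\geqslant2a$. It is therefore nonnegative, and
$$H\geqslant(m\psi_\infty-S)/a\geqslant\#\{i:w_i\leqslant1\}.$$
Also, $H-B\leqslant m+m(a+5)/a\leqslant3m$ everywhere, and $B(0)=0$.

*Property 4.* The Hessians of $P,Q,S$ are tridiagonal with bounded entries, so their norms are at most $C$. Since $D$ is nonnegative and has a $C$-Lipschitz gradient, $\|\nabla D\|^2\leqslant CD$. Thus $\|\nabla D\|\leqslant Ca$ wherever $\Gamma'(D)$ or $\Gamma''(D)$ is nonzero.

As $|\Gamma''|\leqslant C/a^2$, the function $\Gamma(D)$ has gradient norm at most $Ca$ and Hessian norm at most $C$. Every partial derivative of $Q+(P+S)/a$ is at most $C/a$, so this function has gradient norm at most $C\sqrt m/a$. Together with the bounds on $B$, this proves property 4.

*Property 5.* If some $w_i\leqslant-3$, the last summand in (13) suffices. Assume that all $w_i>-3$. Call an index $i$ *active* if
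$$2\leqslant w_i\leqslant a+4,\qquad\text{or}\qquad w_{i-1}\geqslant3\ \text{ and }\ w_i\leqslant3.$$
In the first situation, $\partial_iS=1$. In the second, $\partial_iP\geqslant\frac18\sigma'((w_i+4)/8)\geqslant c$. By (13), $|\partial_iH|\geqslant c/a$ for every active index. There are three cases.

(a) Let $D\geqslant a^2$. Then $p_i>q_i$ for at least $a^2$ indices. For each of them, $w_{i-1}>2$ and $\min\{w_{i-1},w_i\}<a+4$. If $w_{i-1}<a+4$, then $i-1$ is active, and otherwise $i$ is active. There are thus at least $a^2/2$ active indices, and $\|\nabla H\|\geqslant c$.

(b) Let $D<a^2$ and $w_i\leqslant3$ for some $i$. The first such index has $w_{i-1}>3$. Since $\Gamma'(D)=1$, we get $|\partial_iH|\geqslant\partial_iP\geqslant c$.

(c) Let all $w_i>3$, and put $l=\#\{i:w_i\leqslant a+4\}$. These $l$ indices are active. We have $B=0$, $m-P\leqslant m-Q\leqslant2l$, and $m\psi_\infty-S\leqslant l(a+4)+m$. By (12), $H\leqslant4l+m/8$. Hence $H\geqslant m/4$ implies $l\geqslant m/32\geqslant a^2/32$, and again $\|\nabla H\|\geqslant c$.

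*Property 6.* The derivative $\partial_i(H-B)$ is nonpositive and vanishes for $w_i\geqslant b/2$. By the convexity of $B$,
$$\langle\nabla H(w),w-\tfrac b2\mathbf1\rangle\geqslant\langle\nabla B(w),w-\tfrac b2\mathbf1\rangle\geqslant B(w)\geqslant(H(w)-3m)_+ .$$
It remains to add $\langle\nabla H,-\frac b2\mathbf1\rangle=\frac b2\sum_i|\partial_iH|\geqslant\frac b2\|\nabla H\|$. ∎

### 4.2. The Hard Objective Functions

We next embed the chain in $\mathbb R^n$ so that distant queries carry no information about it. Let $U$ have orthonormal columns $u_1,\dots,u_m\in\mathbb R^n$, and let $b\geqslant4a$. Put $x_*=bU\mathbf1$ and $r_0=2bm$, and define
$$\chi(r)=1-\sigma\Big(\frac r{r_0}-2\Big),\qquad Z(r)=C_1A\int_0^r\sigma\Big(\frac{s-r_0}m\Big)ds,$$
$$\widehat H(x)=\chi(\|x\|)\,H(U^\top x)+Z(\|x\|).$$
Note that $\|x_*\|=b\sqrt m$, $\widehat H(x_*)=0$, and $m\leqslant\widehat H(0)\leqslant3m$. Also, $\widehat H(x)\to\infty$ as $\|x\|\to\infty$.

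**Lemma 4.** *For suitable absolute constants $C_1,c_1>0$:*

1. *$\|\nabla\widehat H\|\leqslant CA$ and $\|\nabla^2\widehat H\|\leqslant C$;*
2. *$\|\nabla\widehat H(x)\|\geqslant c_1$ if $\widehat H(x)\geqslant m/2$;*
3. *$\langle\nabla\widehat H(x),x-x_*\rangle\geqslant(\widehat H(x)-3m)_++\frac b2\|\nabla\widehat H(x)\|$;*
4. *$\widehat H(x)\geqslant H(U^\top x)$ if $\|x\|\leqslant2r_0$, and $\widehat H(x)\geqslant m$ otherwise.*

**Proof.** Write $r=\|x\|$, $w=U^\top x$, and $v=\sum_i\partial_iH(w)u_i$. For $r\leqslant r_0$, all claims follow from Lemma 3, so assume $r>r_0$. We have
$$\nabla\widehat H(x)=\chi(r)v+\gamma\,\frac xr,\qquad\gamma=Z'(r)+\chi'(r)H(w). \tag{14}$$
For $r\leqslant3r_0$, Lemma 3 gives $H(w)\leqslant3m+CAr_0\leqslant CAr_0$. Hence $|\chi'(r)H(w)|\leqslant CA$ everywhere. Choose $C_1\geqslant2$ so that this quantity and $\|v\|$ are both at most $C_1A/5$. Since $Z'(r)=C_1A$ for $r\geqslant r_0+m$, we get $\gamma\geqslant\frac45Z'(r)\geqslant0$. Moreover, $\gamma=Z'(r)$ for $r\notin[2r_0,3r_0]$.

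*Claim 1.* The gradient bound follows from (14). The Hessian of a radial function $u(r)$ has norm at most $|u''(r)|+|u'(r)|/r$. The product rule thus gives $\|\nabla^2\widehat H\|\leqslant C(1+A/r_0+A/m)$. This is bounded because $A\leqslant2\sqrt m$.

*Claim 2.* For $r\geqslant2r_0$, we have $\|\nabla\widehat H\|\geqslant\frac35C_1A\geqslant1$. Let $r_0<r<2r_0$, so that $\chi=1$. Property 2 of Lemma 3 gives
$$\langle v,x\rangle\geqslant-2a\sqrt m\|v\|\geqslant-r\|v\|/2.$$
Therefore $\|\nabla\widehat H\|^2\geqslant(\|v\|^2+\gamma^2)/2$. If $H(w)\geqslant m/4$, then $\|v\|\geqslant c$. Otherwise $Z(r)\geqslant m/4$, and then $\gamma=Z'(r)\geqslant1/4$. Indeed, $Z(r)\leqslant mZ'(r)$ for $r\leqslant r_0+m$, and $Z'(r)\geqslant1$ for larger $r$.

*Claim 3.* Since $\|x_*\|+b/2\leqslant r_0/2$,
$$\gamma\Big\langle\frac xr,x-x_*\Big\rangle-\frac b2\gamma\geqslant\gamma\Big(r-\frac{r_0}2\Big)\geqslant Z'(r)(r-r_0)\geqslant Z(r).$$
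On $[2r_0,3r_0]$, the middle inequality uses $r-r_0\leqslant\frac45(r-r_0/2)$. Add property 6 of Lemma 3 multiplied by $\chi(r)$, and use $\chi\cdot(H-3m)_++Z\geqslant(\widehat H-3m)_+$.

*Claim 4.* We have $\chi=1$ on $[0,2r_0]$ and $Z(2r_0)\geqslant r_0-m\geqslant m$. ∎

Put $C_2=96/c_1$. Let $T>0$ satisfy
$$T\leqslant m/8,\qquad b\geqslant C_2\rho T. \tag{15}$$
We use two outer functions, one for each term of (2):

- **case E:** $\Phi(t)=\sigma(t)e^t$, with the additional requirement $A\leqslant T$;
- **case L:** $\Phi(t)=\sigma(t)\,t$, with $T=m/8$.

For $\eta>0$, define
$$t(x)=\frac{\widehat H(x)-m/2}T,\qquad W(x)=\big(1-\sigma(t(x)-1)\big)\|x-x_*\|^2,\qquad f_U(x)=\Phi(t(x))+\eta W(x).$$

**Lemma 5.** *For sufficiently small $\eta$, independent of $U$, the function $f_U$ is $C^\infty$ and $\rho$-quasar-convex. Its unique minimizer is $x_*$, and $f_U(x_*)=0$. For an absolute constant $C_3\geqslant1$,*
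$$\|\nabla^2f_U\|\leqslant C_3(1+\|\nabla f_U\|)\ \text{ in case E},\qquad\|\nabla^2f_U\|\leqslant C_3/m\ \text{ in case L}.$$

**Proof.** Consider first $\phi(x)=\Phi(t(x))$. It vanishes with all its derivatives where $t\leqslant0$. Where $t>0$, Lemma 4 gives
$$\|\nabla\phi\|=\frac{\Phi'\|\nabla\widehat H\|}T\geqslant\frac{c_1\Phi'}T,\qquad\|\nabla^2\phi\|\leqslant\frac{|\Phi''|\,\|\nabla\widehat H\|^2}{T^2}+\frac{C\Phi'}T,$$
$$\langle\nabla\phi,x-x_*\rangle\geqslant\Phi'\cdot\Big(\frac{(\widehat H-3m)_+}T+48\rho\Big).$$

In case E, we have $|\Phi''|\leqslant\Phi'+C$ and $\|\nabla\widehat H\|\leqslant CT$. Hence $\|\nabla^2\phi\|\leqslant C(1+\|\nabla\phi\|)$. Moreover, $\Phi'\geqslant\Phi\geqslant\sigma$.

In case L, the derivatives $\Phi',\Phi''$ are bounded and $A^2\leqslant4m$. Hence $\|\nabla^2\phi\|\leqslant C/m$. Moreover, $\Phi'\geqslant\sigma$, and the last bracket equals $(t-20)_++48\rho\geqslant\rho(t+1)$.

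In both cases, therefore,
$$\langle\nabla\phi(x),x-x_*\rangle\geqslant\rho\phi(x)+\rho\sigma(t(x))\qquad\forall x. \tag{16}$$

The function $W$ is smooth and compactly supported. For small $\eta$, adding $\eta W$ preserves the Hessian bounds with doubled constants. Where $t\leqslant1$, we have $\langle\nabla W,x-x_*\rangle=2W\geqslant\rho W$. Where $t\geqslant1$, the last term of (16) equals $\rho$ and absorbs the perturbation. Thus $\langle\nabla f_U,x-x_*\rangle\geqslant\rho f_U$ everywhere.

Finally, $f_U\geqslant0$ and $f_U(x_*)=0$. If $f_U(x)=0$, then $t(x)\leqslant0$ and $W(x)=\|x-x_*\|^2=0$. Different matrices $U$ give rotations of one function, so the same $\eta$ works for all of them. ∎

### 4.3. Randomized Methods

**Lemma 6.** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$. Let $v_1,\dots,v_k\in\mathbb R^d$, where each $v_j$ is a measurable function of $\langle u,v_1\rangle,\dots,\langle u,v_{j-1}\rangle$. Then, with $0/0=0$,*
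$$\mathbb E\max_{j\leqslant k}\frac{\langle u,v_j\rangle^2}{\|v_j\|^2}\leqslant\frac kd.$$

**Proof.** We may assume $k\leqslant d$. Orthonormalize the vectors successively, adding a new direction by a fixed rule whenever $v_j$ lies in the current span. This gives $e_1,\dots,e_k$ with $v_j\in\operatorname{span}(e_1,\dots,e_j)$, where $e_j$ is determined by the numbers $\xi_i=\langle u,e_i\rangle$, $i<j$.

By induction, given these numbers, the component of $u$ orthogonal to $e_1,\dots,e_{j-1}$ has a rotation-invariant distribution. Hence
$$\mathbb E[\xi_j^2\mid\xi_1,\dots,\xi_{j-1}]=\frac{1-\sum_{i<j}\xi_i^2}{d-j+1},$$
and so $\mathbb E\xi_j^2=1/d$ for all $j$. The maximum in the statement is at most $\sum_j\xi_j^2$. ∎

**Lemma 7.** *Let $N\leqslant m/4$ and $n=md$, where $d\geqslant36r_0^2m(M+N+1)$. For every randomized method on $\mathbb R^n$ with at most $N$ gradient calls and $M$ value calls, there is a $U$ such that its output on $f_U$ satisfies $t(\hat x)\geqslant m/(4T)$ with probability at least $3/4$.*

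**Proof.** Split $\mathbb R^n$ into $m$ blocks of dimension $d$. Draw the $u_i$ independently and uniformly from the unit spheres of the respective blocks. Treat the output as one more value query.

Run the method against an auxiliary oracle. It answers a value query by $\Phi(t(x))$. It answers the $j$th gradient query by $\Phi'(t(x))\nabla\widehat H(x)/T$, except that $v$ in (14) is replaced by $\sum_{i\leqslant j}\partial_iH(U^\top x)u_i$. (For $\|x\|\leqslant r_0$, formula (14) reads $\nabla\widehat H=v$.)

Fix $i$, the internal randomness, and all $u_l$ with $l\ne i$. Let $\mathcal Q_i$ be the list of queries up to and including the $i$th gradient query, or all queries if there is no such query. Every answer received before that gradient query depends on $u_i$ only through the number $\langle u_i,x\rangle$ at the queried point. Lemma 6 therefore applies to the $i$th blocks of the points of $\mathcal Q_i$.

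By Markov's inequality and a union bound over $i$, with probability at least $1-9r_0^2m(M+N+1)/d\geqslant3/4$,
$$|\langle u_i,x\rangle|\leqslant1\qquad\text{for all }i\text{ and all }x\in\mathcal Q_i\text{ with }\|x\|\leqslant3r_0. \tag{17}$$

Assume (17). For $i>N$, the list $\mathcal Q_i$ contains every query. By property 3 of Lemma 3 and claim 4 of Lemma 4, every query has $\widehat H\geqslant3m/4$, that is, $t\geqslant m/(4T)\geqslant2$. In particular, $W$ and $\nabla W$ vanish at all queries.

At the $j$th gradient query, the terms omitted by the auxiliary oracle vanish too. For $\|x\|\leqslant3r_0$, this follows from (17) and property 1 of Lemma 3. For larger $\|x\|$, we have $\chi=0$.

Thus all auxiliary answers are the true answers for $f_U$, and the auxiliary run coincides with the true run. Averaging over $U$ gives a fixed matrix with the required property. ∎

**Theorem 2.** *There is an absolute constant $c_2\in(0,1/10]$ with the following property. For any $M$ and under the conditions of either item below, there is a dimension $n$ in which every randomized method with at most $N$ gradient calls and $M$ value calls has a function $f$ as described in that item. This function is $C^\infty$, $(L_0,L_1)$-smooth, and $\rho$-quasar-convex, and its unique minimizer is at distance $R$ from $x_0$.*

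**(a)** *If*
$$2\leqslant K\leqslant c_2\min\{L_1R,\ \rho(L_1R)^2\},\qquad0<\lambda\leqslant L_0/L_1^2,\qquad N\leqslant c_2(L_1RK/\rho)^{2/3},$$
*then $f(x_0)-f^*\leqslant\lambda e^{10K}$, and $f(\hat x)-f^*\geqslant\lambda e^K$ with probability at least $3/4$.*

**(b)** *If $\kappa\geqslant1/c_2$ and $N\leqslant c_2\sqrt\kappa/\rho$, then $f(x_0)-f^*\leqslant20\varepsilon$, and $f(\hat x)-f^*\geqslant2\varepsilon$ with probability at least $3/4$.*

**Proof.** We take $f(x)=\lambda f_U(x/h)$. This rescaling preserves quasar-convexity, and an oracle for $f$ is equivalent to one for $f_U$.

(a) Use case E with $h=2C_3/L_1$, $X=R/h$, and
$$m=\left\lfloor\Big(\frac{4XK}{C_2\rho}\Big)^{2/3}\right\rfloor,\qquad T=\frac m{4K},\qquad b=\frac X{\sqrt m},\qquad a=\max\Big\{8,\frac{8K}{\sqrt m}\Big\}.$$
For sufficiently small $c_2$, the condition $K\leqslant c_2L_1R$ makes $X/K$ as large as needed. Hence
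$$X\geqslant32K,\qquad m\geqslant64K,\qquad m^{3/2}\geqslant64K^2.$$
Likewise, $K\leqslant c_2\rho(L_1R)^2$ gives $m\leqslant X^2/1024$.

These four inequalities imply $a\leqslant\min\{\sqrt m,\ b/4,\ T/2\}$. Also, $\sqrt m/a\leqslant T/2$ by the definition of $a$, so $A\leqslant T$. Conditions (15) follow from $K\geqslant2$ and the choice of $m$.

The minimizer of $f$ has norm $hb\sqrt m=R$. By Lemma 5,
$$\|\nabla^2f\|\leqslant\frac{C_3\lambda}{h^2}+\frac{C_3}h\|\nabla f\|\leqslant\frac12\big(L_0+L_1\|\nabla f\|\big),$$
so $f$ is $(L_0,L_1)$-smooth by Lemma 1. Since $2\leqslant t(0)\leqslant10K$, we have $f(0)\leqslant\lambda e^{10K}$. Finally, $N\leqslant m/4$ for small $c_2$, and Lemma 7 applies with $m/(4T)=K$.

(b) Use case L with
$$\lambda=\varepsilon,\qquad a=8,\qquad b=\sqrt{\kappa/C_3},\qquad m=\Big\lfloor\frac{8b}{C_2\rho}\Big\rfloor,\qquad h=\frac R{b\sqrt m}.$$
For small $c_2$, we have $b\geqslant32$, $m\geqslant64$, and $N\leqslant m/4$. Conditions (15) hold, and $\|\nabla^2f\|\leqslant C_3\varepsilon/(mh^2)=L_0$. Here $2\leqslant t(0)\leqslant20$, and Lemma 7 applies with $m/(4T)=2$. ∎

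## 5. OPTIMAL COMPLEXITY AND ADMISSIBLE GRADIENT ERROR

**Theorem 3.** *There is an absolute constant $c_3>0$ with the following property. Let $\varepsilon\leqslant c_3\min\{L_0R^2,F\}$ and $0\leqslant\Delta\leqslant\rho\varepsilon/(8R)$. Assume that*
$$\text{(i) }\ \varepsilon\leqslant L_0/L_1^2,\qquad\text{or}\qquad\text{(ii) }\ F=\infty\ \text{ and }\ \rho L_1R\geqslant1.$$
*Then, with $\Lambda=\min\{\ln(F/\varepsilon),\ L_1R\}$,*
$$\mathcal N(\varepsilon,\Delta)=\Theta\left(\frac1\rho\sqrt{\frac{L_0R^2}\varepsilon}+\Big(\frac{L_1R\Lambda}\rho\Big)^{2/3}\right), \tag{18}$$
*where the hidden constants are absolute. The upper bound is attained by Algorithm 1.*

**Proof.** *Upper bound.* By (6), Theorem 1 applies with $K=\min\{\ln(F/\varepsilon),\ L_1R+\ln\kappa\}\geqslant1$.

If $K>2\Lambda$, then $\Lambda=L_1R<\ln\kappa$ and $K<2\ln\kappa$. All three terms in (7) are then $O(\sqrt\kappa/\rho)$.

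If $K\leqslant2\Lambda$, it remains to bound $\Lambda/\rho$. Under (i), $\Lambda\leqslant L_1R\leqslant\sqrt\kappa$. Under (ii), $\Lambda\leqslant\rho(L_1R)^2$, which gives $\Lambda/\rho\leqslant(L_1R\Lambda/\rho)^{2/3}$.

*Lower bound.* Exact gradients are admissible for every $\Delta$. Theorem 2(b) gives the first term of (18). If $L_1R$ is bounded by an absolute constant, the second term is $O(\rho^{-2/3})$ and is absorbed by the first. We may therefore assume that $L_1R$ is sufficiently large. For small $c_3$, we then have $K:=c_2\Lambda\geqslant2$.

Assume (i). If $\Lambda>\rho(L_1R)^2$, then $(L_1R\Lambda/\rho)^{2/3}<\Lambda/\rho\leqslant\sqrt\kappa/\rho$, and the first term suffices. Otherwise, apply Theorem 2(a) with $\lambda=\varepsilon$. The initial residual is at most $\varepsilon e^{\Lambda}\leqslant F$, and the final residual exceeds $\varepsilon$ with probability at least $3/4$.

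Assume (ii). Apply Theorem 2(a) with $\lambda=L_0/L_1^2$. For large $L_1R$, we have $\lambda e^{c_2L_1R}>L_0R^2\geqslant\varepsilon$. ∎

**Corollary 1.** *For star-convex functions with no bound on the initial residual, for every $L_1\geqslant0$ and $\varepsilon\leqslant c_3L_0R^2$,*
$$\mathcal N(\varepsilon,0)=\Theta\Big(\sqrt{L_0R^2/\varepsilon}+(L_1R)^{4/3}\Big).$$

**Proof.** If $L_1R<1$, condition (i) holds. Otherwise, condition (ii) holds. ∎

*Remark 2.* Take $\varepsilon=L_0/L_1^2$ and let $L_1R$ be large. A convex problem is solved with $O(L_1R\log(L_1R))$ gradient calls [9, Theorem 3.7], and even with $O(L_1R)$ calls [10]. By Theorem 2(a), every method has a star-convex problem on which, after $c(L_1R)^{4/3}$ calls, its residual is still at least $\varepsilon e^{cL_1R}$ with probability at least $3/4$.

*Remark 3.* The functions in Theorem 2 have a unique minimizer. The lower bounds therefore remain valid if quasar-convexity is required with respect to every solution, as in [5, Section 3].

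It remains to show that the restriction on $\Delta$ has the right order.

**Theorem 4.** *Let $\varepsilon\leqslant\min\{L_0R^2/144,\ F/13\}$ and $\Delta\geqslant24\rho\varepsilon/R$. A method that solves every problem of the class on $\mathbb R^n$ with probability at least $1/2$ needs at least $3n/8-1$ oracle calls in total. In particular, $\mathcal N(\varepsilon,\Delta)=\infty$.*

**Proof.** Let $x_0=0$. For a unit vector $u$, put
$$x_*=Ru,\qquad s=\frac{\|x-x_*\|^2}{R^2},\qquad\omega(s)=1-(1-4s)_+^3,\qquad f(x)=\varepsilon\big(12\rho s+\omega(s)\big).$$
We have $0\leqslant\omega'\leqslant12$ and $s|\omega''|\leqslant24$. Hence $\|\nabla^2f\|\leqslant144\varepsilon/R^2\leqslant L_0$. Also, $f^*=0$ and $f(0)\leqslant13\varepsilon$. Since $\omega(s)\leqslant12s$,
$$\langle\nabla f(x),x-x_*\rangle\geqslant24\rho\varepsilon s\geqslant\rho f(x).$$
Thus $f$ belongs to the class.

Where $s\geqslant1/4$, we have $f(x)>\varepsilon$, and $24\rho\varepsilon x/R^2$ is a $\Delta$-inexact gradient. Let the oracle return this vector there and the exact gradient elsewhere. Note that $s<1/4$ implies $\langle u,x\rangle^2>\frac34\|x\|^2$.

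Draw $u$ uniformly from the sphere. Consider an auxiliary run with exact values in which every gradient answer is $24\rho\varepsilon x/R^2$. Its answers depend on $u$ only through the numbers $\langle u,x\rangle$. If the method makes at most $k$ calls, Lemma 6 and Markov's inequality show that some query or the output has $s<1/4$ with probability at most $4(k+1)/(3n)$.

Outside this event, the auxiliary and true runs coincide, and the method fails. Hence $4(k+1)/(3n)\geqslant1/2$. ∎

## 6. CONCLUSIONS

The gradient complexity of $(L_0,L_1)$-smooth $\rho$-quasar-convex minimization has been determined up to absolute constants, and the total number of oracle calls up to one logarithmic factor. Crossing the region of large gradients costs of order $(L_1R)^{4/3}$ gradient evaluations for star-convex functions, against $L_1R$ for convex ones. One deterministic method, whose only inputs are the starting point, the radius, and the iteration budget, attains the optimal bound. It does so for gradient errors up to the order $\rho\varepsilon/R$, beyond which no dimension-independent guarantee exists.

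Two questions remain open. Algorithm 1 uses exact function values, and we do not know whether a method using only gradients can attain (18). For coarse accuracies $\varepsilon>L_0/L_1^2$, Theorem 1 still applies, but Theorem 3 establishes its optimality only under condition (ii).
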